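# The Exact Cost of Indefinite Kernels in Regression with Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pan and Sun analyzed regression on block-wise streams with kernels that are neither symmetric nor positive semi-definite. Their learning exponent never exceeds $\frac{2\beta}{2\beta+3}$, while the minimax exponent is $\frac{2\beta}{2\beta+1}$. We determine how much of this loss is unavoidable. Consider all schemes that rescale the current model and add kernel sections from the new block, by arbitrary nonlinear and history dependent rules. With blocks of bounded size at least two, their best worst-case rate is exactly $N^{-2\beta/(2\beta+3)}$, although such schemes reach the minimax exponent for Mercer kernels. We also find the exact exponent for every polynomial growth of the blocks. Averaging, momentum, or any bounded number of auxiliary models cannot raise the exponent above $\frac{2\beta}{2\beta+2}$. One auxiliary model built from the transposed kernel removes the whole loss: a primal–dual recursion with fractional memory reads one example at a time and attains $N^{-2\beta/(2\beta+1)}$.**

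***Index Terms*—learning theory, indefinite kernels, streaming data, online learning, lower bounds**

## I. Introduction

A data stream is usually learned by updating one model again and again. With a Mercer kernel this costs almost nothing. If the target has regularity $\beta$, online gradient descent on $N$ examples has mean squared error $O(N^{-2\beta/(2\beta+1)}\log N)$ [1]. Apart from the logarithm, this is the capacity independent minimax rate.

Many similarity functions are neither symmetric nor positive semi-definite. Coefficient regularization with such kernels was analyzed in [2], [3]. Optimal rates were later obtained, under regularity conditions, for a single data set [4], for a limited number of large subsets [5], and for Nyström subsampling [6]. All these methods process a large kernel matrix.

For streams, Pan and Sun [7] carried the block averaging method of [8] over to indefinite kernels. Their analysis needs growing blocks, and its exponent never exceeds $\frac{2\beta}{2\beta+3}$. They ascribe the gap to the generality of the kernel and to the penalty, but prove no lower bound.

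The purpose of this paper is to decide whether such kernels really make streams harder to learn, and by how much. For this we first describe what a streaming scheme may do.

Let $X$ be a compact metric space and $K:X\times X\to\mathbb R$ a continuous function. Let $\rho$ be a distribution on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y|x)$. Independent examples arrive in blocks $D_s=\{(x_{s,i},y_{s,i})\}_{i=1}^{n_s}$, and $N_t=n_1+\dots+n_t$.

As in the oracle model of [9], a *scheme* knows the inputs only through kernel values. Its output $F_t$ is a linear combination of the *sections* $K(\cdot,x_{s,i})$. At time $s$ it sees the labels of $D_s$ and the matrix $[K(x_{s,i},x_{s,j})]_{i,j}$. It may remember every number it has seen, randomize, and apply arbitrary measurable rules. We distinguish three classes by the way a new block is compared with the past.

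- **Recursive schemes** ($\mathsf R$) also see the predictions $F_{s-1}(x_{s,i})$. They start from $F_0=0$ and set
$$F_s=\alpha_{s,0}F_{s-1}+\sum_{i=1}^{n_s}\alpha_{s,i}K(\cdot,x_{s,i}),\tag{1}$$
where all coefficients may depend on everything seen so far. Examples are the scheme of [7], online and mini-batch gradient descent, and block proximal methods.
- **Forward schemes of order $k$** ($\mathsf F_k$) choose, before each block, $k$ linear combinations of earlier sections, and see their values at the new inputs. All coefficients of the output are chosen freely at time $t$. Already $\mathsf F_1$ contains $\mathsf R$, iterate averaging and momentum.
- **Two-sided schemes** ($\mathsf T$) act like those in $\mathsf F_1$, but may also evaluate one linear combination of earlier *transposed* sections $K(x,\cdot)$.

## II. Assumptions and main results

We work under the assumptions of [7], with the constants normalized to one. For functions, $\|\cdot\|$ is the norm of $L^2_{\rho_X}$.

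**Assumption II.1.** *$|y|\le1$ almost surely.*

Let $L_K=\sum_l\sigma_l\varphi_l\otimes\psi_l$, with $\sigma_l>0$, be the singular value decomposition of $L_Kf=\int K(\cdot,x)f(x)d\rho_X(x)$. Put $L_{K_0}=\sum_l\sigma_l\varphi_l\otimes\varphi_l$. The next assumption is the kernel condition of [3].

**Assumption II.2.** *$\sum_l\sigma_l\varphi_l^2(x)\le1$ and $\sum_l\sigma_l\psi_l^2(x)\le1$ for all $x\in X$.*

**Assumption II.3.** *$f_\rho=L_{K_0}^\beta g_\rho$, where $\|g_\rho\|\le1$ and $0<\beta\le2$.*

For a class $\mathsf A$ of schemes and given block sizes, define
$$\mathcal R_t(\mathsf A)=\inf_{\mathsf A}\ \sup_{X,K,\rho}\ \mathbf E\|F_t-f_\rho\|^2,$$
where the supremum runs over all problems satisfying the three assumptions. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\beta$ and on the parameters $a_1,a_2,p,k$ below.

**Theorem II.1.** *Suppose that $n_s\ge2$ and $a_1s^p\le n_s\le a_2s^p$, with $a_1,a_2>0$ and $p\ge0$. Put*
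$$\theta=\min\left\{\frac{2\beta(1+3p)}{(2\beta+3)(1+p)},\ \frac{2\beta}{2\beta+1}\right\}.$$
*If $p=0$ or $p>\frac1{2\beta}$, then $\mathcal R_t(\mathsf R)\asymp N_t^{-\theta}$. Otherwise*
$$N_t^{-\theta}\lesssim\mathcal R_t(\mathsf R)\lesssim N_t^{-\theta}(\log N_t)^{10}.$$
*One scheme attains the upper bound for all $t$ simultaneously. In particular, for bounded blocks,*
$$\mathcal R_t(\mathsf R)\asymp N_t^{-\frac{2\beta}{2\beta+3}}.$$

**Theorem II.2.** *Suppose that $1\le n_s\le a_2$. For every fixed $k$,*
$$\mathcal R_t(\mathsf F_k)\gtrsim N_t^{-\frac{2\beta}{2\beta+2}}.$$
*If $k\ge2$ and $\frac12<\beta\le1$, then also $\mathcal R_t(\mathsf F_k)\lesssim N_t^{-\frac{2\beta}{2\beta+2}}\log(2N_t)$.*

**Theorem II.3.** *Suppose that $n_s=1$ for all $s$. Then*
$$\mathcal R_t(\mathsf T)\asymp N_t^{-\frac{2\beta}{2\beta+1}}.$$
*The upper bound is attained by recursion (4) below. The lower bound holds even for schemes that see the entire kernel matrix.*

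The upper bounds are proved in Section IV and the lower bounds in Section V. We draw the following conclusions.

1) With bounded blocks, the gap between $\frac{2\beta}{2\beta+3}$ and $\frac{2\beta}{2\beta+1}$ is caused by the kernel. No penalty, step size or bias correction in (1) can reduce it, while by [1] there is no gap for Mercer kernels.

2) Blocks of size two suffice for the best exponent obtained in [7], and every $p>0$ allows a larger one. Recursive schemes reach the minimax exponent if and only if $p\ge\frac1{2\beta}$.

3) Recursion (4) solves no linear system and uses twice as many kernel evaluations as online gradient descent. For symmetric $K$ it belongs to $\mathsf F_2$, so the loss in Theorem II.2 comes from asymmetry.

4) The lower bounds are worst-case statements about update rules. A learner that buffers examples is changing its block sizes. The hard kernels are non-symmetric and depend on the horizon. We do not determine the rate of $\mathsf R$ on symmetric indefinite kernels, or that of $\mathsf F_k$ outside $\frac12<\beta\le1$.

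## III. Error bound for local estimators

Define the $\ell^2$-valued maps $\Phi=(\sqrt{\sigma_l}\varphi_l)_l$ and $\Psi=(\sqrt{\sigma_l}\psi_l)_l$, and let $\Sigma=\operatorname{diag}(\sigma_l)$. Then $\sigma_l\le1$ and
$$|\Phi|,|\Psi|\le1,\qquad \mathbf E\,\Phi\otimes\Phi=\mathbf E\,\Psi\otimes\Psi=\Sigma,\qquad K(x,x')=\langle\Phi(x),\Psi(x')\rangle.$$
The last identity holds for almost every pair. This is enough, because our algorithms evaluate $K$ only at pairs of independent inputs.

For $0<\tau\le1$ and $f=\langle\mathbf f,\Phi\rangle$, put
$$\|f\|_\tau^2=\langle\mathbf f,(\Sigma+\tau)\mathbf f\rangle\ge\|f\|^2,\qquad S_\tau(\sigma)=\frac{\sigma^2}{\sigma^2+\tau^2}.$$

**Definition III.1.** Let $\mathcal T$ be a combination of the sections of one block, with coefficients computed from its kernel matrix and labels. We call $\mathcal T$ a *$(\tau,v)$-filter* if there is a function $H$ on $[0,1]$ with
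$$\tfrac12S_\tau\le H\le2,\qquad |1-H|\le3(1-S_\tau),\tag{2}$$
such that for every distribution with marginal $\rho_X$, regression function $f$ and $\mathbf Ey^2<\infty$,
$$\langle\mathbf E\mathcal T,\varphi_l\rangle=H(\sigma_l)\langle f,\varphi_l\rangle\ \text{ for all }l,\qquad \mathbf E\|\mathcal T-\mathbf E\mathcal T\|_\tau^2\le v\,\mathbf Ey^2.\tag{3}$$

The simplest filter is a doubly stochastic gradient in the sense of [10].

**Lemma III.1.** *$\mathcal T=y_1K(x_1,x_2)K(\cdot,x_2)$ is a $(1,2)$-filter.*

*Proof:* We have $\mathbf E\mathcal T=L_KL_K^*f$, and $H(\sigma)=\sigma^2$ satisfies (2) with $\tau=1$. Also $\|\mathcal T\|_\tau^2\le2y_1^2$ for $\tau=1$. ■

From a block of size $n\ge2$ we need a filter with $\tau$ almost as small as $1/n$. For $0<\varepsilon\le\frac12$, set
$$\ell=\frac{16\log n}{n},\qquad\varrho=1-\ell,\qquad\eta=\frac{\ell^{1-\varepsilon}}{\tau},\qquad c_1=\eta,\qquad c_{k+1}=\varrho\Big(1-\frac\varepsilon k\Big)c_k.$$
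For $j=1,\dots,n$, define
$$f_j=\sum_{i<j}c_{j-i}\,g_i(x_i)\,K(\cdot,x_i),\qquad g_j=\sum_{i<j}c_{j-i}\,\big(y_i-f_i(x_i)\big)\,K(x_i,\cdot).\tag{4}$$
Let $\bar f$ be the average of the $f_j$ with $\frac n2+1\le j\le n$. In the rest of this section we assume
$$\eta\le\varepsilon^2/64.\tag{5}$$
This implies $1/n\le\ell\le\tau\varepsilon^2/64$.

With constant weights, (4) would be gradient descent–ascent on a bilinear game, whose rotation does not dissipate sampling noise. The weights $c_k$ are those of a discounted fractional integral [11], and they damp each mode in proportion to its frequency. A related complex-analytic design of gradient methods with memory, for positive operators, appears in [12].

The generating function of the weights is $\sum_kc_kz^k=1/\Delta(z)$, where
$$\Delta(z)=\frac{(1-\varrho z)^{1-\varepsilon}}{\eta z},\qquad\Delta(1)=\tau.$$
For $|\sigma|\le1$, write $T_\sigma(z)=(\Delta(z)+\mathrm i\sigma)^{-1}=\sum_{k\ge1}T_{\sigma,k}z^k$. Let $Q_{\sigma,k}$ be the Taylor coefficients of $Q_\sigma=\sigma^2T_\sigma T_{-\sigma}$.

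**Lemma III.2.** *$T_\sigma$ is analytic on $|z|<1/\varrho$, and there*
$$|T_\sigma(z)|\le\frac{4}{\varepsilon(|\Delta(z)|+|\sigma|)}.\tag{6}$$
*For $0\le\sigma\le1$ the following hold.*

(i) $\sigma\sum_k|T_{\sigma,k}|^2\le\frac14$.

(ii) $(\sigma+\tau)\big|\sum_{k>m}T_{\sigma,k}\big|^2\lesssim\varepsilon^{-2}\tau^{-1}$ *for all $m\ge0$.*

(iii) $\big|\sum_{k\le m}Q_{\sigma,k}-S_\tau(\sigma)\big|\le n^{-2}S_\tau(\sigma)$ *for all $m\ge n/2$.*

*Proof:* Write $T_\sigma=\eta z/(A-B)$, with $A=(1-\varrho z)^{1-\varepsilon}$ and $B=-\mathrm i\sigma\eta z$. If $|A|\ge2|B|$, then $|A-B|\ge(|A|+|B|)/3$.

Otherwise $|1-\varrho z|\le|A|<4\eta$, so $|\arg z|\le2\pi\eta\le\pi\varepsilon/4$. Since $|\arg A|\le(1-\varepsilon)\pi/2$, the angle between $A$ and $B$ is at least $\pi\varepsilon/4$. Hence
$$|A-B|\ge\sin(\pi\varepsilon/8)(|A|+|B|)\ge\tfrac\varepsilon4(|A|+|B|).$$
This proves analyticity and (6).

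For $z=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, we have $|1-\varrho z|\ge|\omega|/\pi$, and so $|\Delta(z)|\ge|\omega|/(\pi\eta)$. Parseval's identity and (5) give (i):
$$\sigma\sum_k|T_{\sigma,k}|^2\le\frac{16}{\pi\varepsilon^2}\int_0^\infty\frac{\sigma\,d\omega}{(\sigma+\omega/(\pi\eta))^2}\le\frac{16\eta}{\varepsilon^2}\le\frac14.$$

Next let $z=Re^{\mathrm i\omega}$ with $R=\varrho^{-1/2}$, and put $M=\max\{1,|\omega|/\ell\}$. On this circle
$$|z-1|\ge|1-\varrho z|\ge\ell M/2,\qquad|\Delta(z)|\ge\tau M^{1/2}/4.$$
If $G=\sum_kG_kz^k$ is analytic on $|z|<1/\varrho$, Cauchy's formula yields
$$\Big|\sum_{k>m}G_k\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=R}\frac{G(z)\,dz}{z^{m+1}(z-1)}\Big|\le\frac{e^{-\ell m/2}}{\pi\ell}\int_{-\pi}^{\pi}\frac{|G(z)|}{M}\,d\omega.\tag{7}$$
By (6), $|T_\sigma|\le16\varepsilon^{-1}(\tau(\sigma+\tau))^{-1/2}M^{-1/4}$ on the circle. Since $\int M^{-5/4}d\omega\le10\ell$, inequality (7) gives (ii).

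Finally, $Q_\sigma(1)=S_\tau(\sigma)$, and $|Q_\sigma|\le256\varepsilon^{-2}S_\tau(\sigma)$ on the circle. For $m\ge n/2$, (7) bounds the tail of $Q_\sigma$ by
$$512\,\varepsilon^{-2}\ell^{-1}n^{-4}S_\tau\le8\ell^{-2}n^{-4}S_\tau\le n^{-2}S_\tau.$$
This is (iii). ■

**Proposition III.1.** *Under (5), $\bar f$ is a $(\tau,v)$-filter with $v\lesssim\varepsilon^{-4}(n\tau)^{-1}$.*

*Proof:* Write $f_j=\langle\mathbf f_j,\Phi\rangle$ and $g_j=\langle\mathbf g_j,\Psi\rangle$. Put $\mathbf h_j=\mathbf f_j+\mathrm i\mathbf g_j$ and $\mathbf b=\mathbf E\,y\Phi(x)$, so that $\mathbf b_l=\sqrt{\sigma_l}\langle f,\varphi_l\rangle$. We have
$$g_i(x_i)\Psi(x_i)+\mathrm i\big(y_i-f_i(x_i)\big)\Phi(x_i)=-\mathrm i\Sigma\mathbf h_i+\mathrm i\mathbf b+\mathbf d_i,$$
where the $\mathbf d_i$ are square integrable martingale differences. Because $\|f_i\|^2+\|g_i\|^2=\langle\mathbf h_i,\Sigma\mathbf h_i\rangle$,
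$$\mathbf E|\mathbf d_i|^2\le2\mathbf Ey^2+2\mathbf E\langle\mathbf h_i,\Sigma\mathbf h_i\rangle.\tag{8}$$

Recursion (4) becomes $\mathbf h_j=\sum_{i<j}c_{j-i}(-\mathrm i\Sigma\mathbf h_i+\mathrm i\mathbf b+\mathbf d_i)$. Solving this convolution equation in each coordinate gives
$$\mathbf h_{j,l}=\sum_{i<j}T_{\sigma_l,j-i}\,(\mathrm i\mathbf b_l+\mathbf d_{i,l}).\tag{9}$$

Let $V=\sum_{i\le n}\mathbf E|\mathbf d_i|^2$. We bound the deterministic part of (9) by Parseval's identity and (6), and the martingale part by Lemma III.2(i):
$$\sum_{j\le n}\mathbf E\langle\mathbf h_j,\Sigma\mathbf h_j\rangle\le n\sum_l\sigma_l\mathbf b_l^2\sup_{|z|=1}|T_{\sigma_l}|^2+\frac V4\le\frac{16n}{\varepsilon^2}\mathbf Ey^2+\frac V4.$$
Together with (8), this gives $V\le68\,n\varepsilon^{-2}\mathbf Ey^2$.

Now average (9) over the at least $n/3$ indices that define $\bar f$. The coefficient of $\mathbf d_{i,l}$ is a difference of two tails of $T_{\sigma_l}$, divided by the number of indices. By Lemma III.2(ii),
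$$\mathbf E\|\bar f-\mathbf E\bar f\|_\tau^2\lesssim\frac{V}{n^2\varepsilon^2\tau}\lesssim\frac{\mathbf Ey^2}{\varepsilon^4n\tau}.$$

It remains to compute the mean. The numbers $\operatorname{Re}(\mathrm iT_{\sigma,k})$ are the Taylor coefficients of $\frac{\mathrm i}2(T_\sigma-T_{-\sigma})=\sigma T_\sigma T_{-\sigma}$. Thus (9) gives
$$\langle\mathbf Ef_j,\varphi_l\rangle=\Big(\sum_{k<j}Q_{\sigma_l,k}\Big)\langle f,\varphi_l\rangle.$$
By Lemma III.2(iii), the first part of (3) holds with $|H-S_\tau|\le n^{-2}S_\tau$. Since $1-S_\tau\ge\tau^2/2\ge n^{-2}/2$, condition (2) follows. ■

## IV. Learning rates with streaming data

**Proof of the upper bound in Theorem II.3.** Run (4) on the whole stream, with
$$n=N_t,\qquad\tau=N_t^{-1/(2\beta+1)},\qquad\varepsilon=\frac{\beta}{2\beta+1}.$$
Each new input is examined only through $f_j(x_j)$ and $g_j(x_j)$, so the scheme is two-sided. Since $\eta\to0$, condition (5) holds for large $N_t$. For the remaining values of $N_t$, output zero.

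For $\beta\le2$ we have $(1-S_\tau(\sigma))\sigma^\beta\le\tau^\beta$. Proposition III.1 therefore gives
$$\mathbf E\|\bar f-f_\rho\|^2\lesssim\tau^{2\beta}+(N_t\tau)^{-1}=2N_t^{-2\beta/(2\beta+1)}.\qquad ■$$

**Proof of the upper bound in Theorem II.1.** As in [13], the iterates follow a regularization path. Let $\mu_s=s^{-a}$. For large $s$ we apply a $(\tau_s,v_s)$-filter $\mathcal T_s$ to block $s$, with the following parameters.

| Case | $a$ | $\tau_s$ | $v_s$ |
|---|---|---|---|
| $p=0$ | $\frac1{2\beta+3}$ | $1$ | $2$ |
| $0<p\le\frac1{2\beta}$ | $\frac{1+3p}{2\beta+3}$ | $C_1s^{-p}\log^3s$ | $C_2\log s$ |
| $p>\frac1{2\beta}$ | $\frac{1+p}{2\beta+1}$ | $\mu_s$ | $C_2s^{a-p}$ |

The first filter comes from Lemma III.1 and the other two from Proposition III.1. In the second case $a\ge p$ and we take $\varepsilon=1/\log s$. Then $\ell^{1-\varepsilon}\lesssim s^{-p}\log s$, so (5) holds if $C_1$ is large. In the third case $a<p$, and we fix $\varepsilon\le\frac12$ with $p(1-\varepsilon)>a$.

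Put
$$A=2+p+2a\beta,\qquad\delta_s=A/s,\qquad\gamma_s=\delta_s\tau_s^2/\mu_s^2.$$
In each case we can choose $s_0$, independent of the problem, so that for $s\ge s_0$:

- $\mu_s\le\tau_s\le1$ and $\gamma_s\le\frac12$;
- $\tau_s$ and $\gamma_s$ are non-increasing;
- $s^A\gamma_s^2v_s$ is non-decreasing.

In the first two cases this uses $2a<1+2p$.

Set $F_s=0$ for $s\le s_0$. For $s>s_0$, let $F_s=(1-\delta_s)F_{s-1}+\mathcal T_s$, where $\mathcal T_s$ is computed from the labels
$$\gamma_sy_{s,i}-(\gamma_s-\delta_s)F_{s-1}(x_{s,i}).$$
This scheme is recursive.

Write $e_s=F_s-f_\rho$, $E_s=\mathbf E\|e_s\|^2$ and $r_s=\delta_s+(\gamma_s-\delta_s)H_s$. Applying (3) conditionally on the past, we get
$$e_s=\big(I-r_s(L_{K_0})\big)e_{s-1}-\delta_s\big(I-H_s(L_{K_0})\big)f_\rho+\zeta_s.\tag{10}$$
Here the $\zeta_s$ are martingale differences with $\mathbf E\|\zeta_s\|_{\tau_s}^2\le6\gamma_s^2v_s(1+E_{s-1})$. By (2),
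$$\delta_s\le r_s\le1,\qquad 2r_s\ge\delta_s(1-S_{\tau_s})+\gamma_sS_{\tau_s}=\delta_s(1-S_{\tau_s})\Big(1+\frac{\sigma^2}{\mu_s^2}\Big).\tag{11}$$

*Bias.* From (2) and (11), $\delta_s|1-H_s|\sigma^\beta\le6r_s\mu_s^\beta$. Hence $\langle\mathbf Ee_s,\varphi_l\rangle=B_s(\sigma_l)\langle g_\rho,\varphi_l\rangle$, where $|B_{s_0}|\le1$ and
$$|B_s|\le(1-r_s)|B_{s-1}|+6r_s\mu_s^\beta.$$
Let $C=\max\{12,\mu_{s_0}^{-\beta}\}$. If $|B_{s-1}|\le C\mu_{s-1}^\beta$, then
$$|B_s|\le C\mu_{s-1}^\beta\Big(1-\frac A{2s}\Big)\le C\mu_s^\beta,$$
because $A/2\ge\max\{1,a\beta\}$. By induction, $\|\mathbf Ee_t\|\lesssim\mu_t^\beta$.

*Variance.* Fix $s_0<s\le t$ and put $u=\sigma/(\sigma+\tau_s)$. For $s\le j\le t$ we have $S_{\tau_j}\ge u^2$, so (11) gives $2r_j\ge\delta_j+\gamma_tu^2/2$. Therefore
$$u\prod_{j=s+1}^t(1-r_j)^2\lesssim\Big(\frac st\Big)^Au\,e^{-\gamma_t(t-s)u^2/2}\le\Big(\frac st\Big)^A\big(\gamma_t(t-s+1)\big)^{-1/2}.$$
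Unrolling (10) and using the monotonicity of $s^A\gamma_s^2v_s$, we obtain
$$\mathbf E\|e_t-\mathbf Ee_t\|^2\lesssim\sum_{s_0<s\le t}\frac{(s/t)^A\gamma_s^2v_s(1+E_{s-1})}{\sqrt{\gamma_t(t-s+1)}}\lesssim\Lambda_t\Big(1+\max_{s<t}E_s\Big),$$
where
$$\Lambda_t=\gamma_t^{3/2}t^{1/2}v_t\asymp t^{-1}(\tau_t/\mu_t)^3v_t.$$
By the table, $\Lambda_t\asymp t^{-2a\beta}$, with an extra factor $\log^{10}t$ in the second case. Since $\Lambda_t\to0$, induction shows that $E_t\lesssim1$. Consequently $E_t\lesssim\mu_t^{2\beta}+\Lambda_t$. Finally, $N_t\asymp t^{1+p}$ and $2a\beta=(1+p)\theta$. ■

For Theorem II.2 we use two known results. Below, $\preceq$ is the order of self-adjoint operators.

**Lemma IV.1** (Bernstein's inequality with intrinsic dimension [14], [15]). *Let $Z_1,\dots,Z_q$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators. Suppose that $Z_1$ and $\mathbf EZ_1^2$ have operator norm at most $L$. Then $q^{-1}\sum_iZ_i$ has operator norm at most $\frac18$, except with probability $C(1+L^{-1}\operatorname{tr}\mathbf EZ_1^2)e^{-cq/L}$. Here $C,c>0$ are absolute constants.*

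**Lemma IV.2** ([16]). *Let a $\lambda$-strongly convex function have minimizer $w^*$ on a closed convex set. Suppose that unbiased gradient estimates have second moment at most $G^2$. Then projected stochastic gradient descent with steps $1/(\lambda j)$ satisfies $\mathbf E|w_q-w^*|^2\le4G^2/(\lambda^2q)$.*

**Proof of the upper bound in Theorem II.2.** We use one example from each block and may assume that $t$ is large. Choose $\tau\asymp t^{-1/(2\beta+2)}$ with $\tau^2=2^{-J}$ for an integer $J$. Let $m=\lceil C_3\tau^{-1}\log t\rceil$ with $C_3$ large.

*Step 1: centers.* The first $m$ inputs define the features
$$\mathbf k(x)=m^{-1/2}\big(K(x,x_j)\big)_{j\le m}=U\Phi(x).$$
Put $B=U^*U=\frac1m\sum_j\Psi(x_j)\otimes\Psi(x_j)$ and $\Gamma=\mathbf E_x\mathbf k\mathbf k^\top=U\Sigma U^*\preceq I$.

Apply Lemma IV.1, with $L=1/\tau$, to the centered tensor squares of $(\Sigma+\tau)^{-1/2}\Psi(x_j)$. With probability at least $1-t^{-3}$,
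$$B\succeq\tfrac12(\Sigma-\tau),\qquad\Sigma\succeq\tfrac12(B-\tau).$$
The first inequality gives $\Sigma^{1/2}B\Sigma^{1/2}+\tau^2\succeq\frac14(\Sigma^2+\tau^2)$. Identify $f_\rho$ with its coefficients in the system $(\varphi_l)$. Since $\beta\le1$,
$$\min_{\alpha}\big\{\|\langle\alpha,\mathbf k\rangle-f_\rho\|^2+\tau^2|\alpha|^2\big\}=\tau^2\big\langle f_\rho,(\Sigma^{1/2}B\Sigma^{1/2}+\tau^2)^{-1}f_\rho\big\rangle\le4\tau^{2\beta}.\tag{12}$$
With $G=UU^*$, the second inequality gives
$$\Gamma+\tau^2\succeq\tfrac12G^2-\tfrac\tau2G+\tau^2\succeq\tfrac\tau2G\succeq\tfrac\tau2\mathbf k(x)\mathbf k(x)^\top.\tag{13}$$

*Step 2: preconditioning.* We halve the ridge repeatedly, a device known from spectral sparsification [17]. Starting from $W_0=I$, we construct matrices with
$$\tfrac12(\Gamma+2^{-j})\preceq W_j\preceq2(\Gamma+2^{-j}),\qquad 0\le j\le J.\tag{14}$$
Given $W_j$, let $z=W_j^{-1/2}\mathbf k(x)$ and $M=\mathbf E_xzz^\top\preceq2I$. By (13), $|z|^2\le4/\tau\le m$. Each linear functional of $z$ costs one forward evaluation.

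For independent uniform indices $b,b'$ and coordinate vectors $\mathbf e_b$, the matrix
$$\tfrac12m^2z_bz_{b'}\big(\mathbf e_b\mathbf e_{b'}^\top+\mathbf e_{b'}\mathbf e_b^\top\big)$$
has mean $M$ and norm at most $m^3$. Its second moment is at most $m^2\operatorname{diag}(\mathbf Ez_b^2|z|^2)_b\preceq2m^3I$. By Lemma IV.1, an average $\widehat M$ of $O(m^3\log t)$ copies lies within $\frac18$ of $M$ with probability at least $1-t^{-3}$.

Set $W_{j+1}=W_j^{1/2}\widehat MW_j^{1/2}+2^{-j-1}$. It satisfies (14), because $W_j/8\preceq\frac12(\Gamma+2^{-j-1})$. Steps 1 and 2 use $O(\tau^{-3}\log^5t)$ examples, which is $o(t)$ since $\beta>\frac12$.

*Step 3: regression.* With $z=W_J^{-1/2}\mathbf k(x)$, minimize
$$\tfrac12\mathbf E(\langle w,z\rangle-y)^2+\tfrac12\tau^2w^\top W_J^{-1}w.$$
The Hessian lies between $\frac12I$ and $2I$, so the minimizer satisfies $|w^*|\le2$. The gradient estimate
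$$mz_b(\langle w,z\rangle-y)\mathbf e_b+\tau^2W_J^{-1}w$$
is unbiased and needs two forward evaluations. On the ball $|w|\le2$ its second moment is $O(m/\tau)$.

Lemma IV.2, applied to the remaining examples, gives $\mathbf E|w-w^*|^2\lesssim m/(\tau t)\lesssim\tau^{2\beta}\log t$. By (12), the output $\langle w,z\rangle$ has risk $O(\tau^{2\beta}\log t)$ when Steps 1 and 2 succeed.

If some $W_j\succeq\tau^2/2$ fails, the scheme outputs zero. The output is then always bounded by $3/\tau$, so the exceptional events contribute $O(1/t)$. ■

## V. Lower bounds

In this section the block sizes are arbitrary, $N=N_t$, and $n=\max_{s\le t}n_s$. Constants depend only on $\beta$. We use two elementary facts.

- If $u$ is uniform on $S^{m-1}$ and $|b|=1$, then $\mathbf Ee^{\lambda\langle u,b\rangle}\le e^{\lambda^2/(2m)}$.
- Two $\{\pm1\}$-valued laws with means $m_1,m_2\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(m_1-m_2)^2$.

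### A. The hard problems

Let $d$ be large, $r=2n+2$ and $\nu=(18d)^{-\beta}\le\frac12$. An input $x=(u,v,\xi,\zeta)$ has four independent parts. The vectors $u,v$ are uniform on $S^{d-1}$, and $\zeta$ is uniform on $S^{r-1}$. The vector $\xi\in[-r^{-1/2},r^{-1/2}]^r$ has density
$$q(\xi)=\prod_{j=1}^r\sqrt r\,\cos^2(\pi\sqrt r\,\xi_j/2).$$

Fix a unit vector $e\in\mathbb R^d$. Put $Y=\nu\sqrt d\langle u,e\rangle$, and let $\chi$ denote truncation to $[-\frac12,\frac12]$. The label is $\pm1$ with conditional mean $f_\rho=\chi(Y)$. Let $\bar u$ be $u$ with its $e$-coordinate replaced by $\chi(Y)/(\nu\sqrt d)$, and define
$$K(x,x')=\tfrac16\langle\bar u,v'\rangle+\tfrac16\langle\xi,\zeta'\rangle.$$
The first term carries the signal. The second has a rank just large enough to mask the first within a block.

**Lemma V.1.** *This problem satisfies Assumptions II.1–II.3. Every combination of sections has the form $F=\langle\bar u,w\rangle+\langle\xi,\omega\rangle$, and*
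$$\|F-f_\rho\|^2\ge\frac1{9d}\big|w-\nu\sqrt d\,e\big|^2.\tag{15}$$

*Proof:* Use an orthonormal basis of $\mathbb R^d$ that begins with $e$. Then $K(x,x')=\frac16\sum_lA_l(x)B_l(x')$, where the $A_l$ are the coordinates of $(\bar u,\xi)$ and the $B_l$ those of $(v,\zeta)$. Both systems are orthogonal, by symmetry under sign changes. After normalization they form a singular value decomposition, with $\sigma_l=\|A_l\|\|B_l\|/6$.

All ratios $\|A_l\|/\|B_l\|$ lie in $[\frac13,1]$. Indeed, $r\mathbf E\xi_j^2=\frac13-\frac2{\pi^2}>\frac19$. Also $\chi(Y)^2\ge Y^2-Y^4$ gives $d\,\mathbf E\bar u_1^2\ge1-3\nu^2\ge\frac14$.

Since $\sum_lA_l^2\le2$ and $\sum_lB_l^2=2$, Assumption II.2 holds. The target is a multiple of $\varphi_1$ with $\|f_\rho\|\le\nu$, and $\sigma_1\ge1/(18d)$. This gives Assumption II.3. Orthogonality gives (15). ■

The *ideal run* of a scheme uses the same sample, but with $u$ in place of $\bar u$ in the kernel. Put $\pi_0=e^{-1/(8\nu^2)}$. The sub-Gaussian bound gives
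$$\mathbf P\{|Y|>\tfrac12\}\le2\pi_0,\qquad\mathbf E(Y-\chi(Y))^2\le4\nu^2\pi_0\le\pi_0.\tag{16}$$
Thus the true and ideal runs produce the same vector $w$, except with probability at most $2N\pi_0$.

We will always have $d\ge d_0$ and $N\le d^{2\beta+3}$, for a large constant $d_0=d_0(\beta)$. By increasing $d_0$ we can make $N\pi_0$ and $d^{-1}\log(2N+2)$ as small as we wish.

### B. Recursive schemes

In the ideal run, let $z_s$ be the cosine of the angle between $e$ and the vector $w$ of $F_s$. Set $z_s=0$ if $w=0$. The next lemma limits the progress that any rule can make in one block.

**Lemma V.2.** *Let $\lambda=(d-1)/4$. For every recursive scheme and every constant $b\ge0$,*
$$\mathbf E\log(\cosh\lambda z_s+b)\le\mathbf E\log\big(\cosh\lambda z_{s-1}+b+e^{\lambda/4}\big)+Cn_s\Big(\frac{\nu^2n^2}{d^2}+\pi_0\Big),$$
*where $C$ is absolute.*

*Proof:* Condition on all earlier examples and on the random seed of the scheme. This fixes the vectors $w,\omega$ of $F_{s-1}$, the number $z=z_{s-1}$, and the rule applied to block $s$. We omit the index $s$ on the examples. By (1), the new vector is
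$$w^+=\alpha_0w+\tfrac16\sum_j\alpha_jv_j.$$

*Step 1: symmetry.* Let $\hat w=w/|w|$. If $w=0$, let $\hat w$ be any unit vector orthogonal to $e$. Write $e=z\hat w+\sqrt{1-z^2}\,o$ with a unit vector $o\perp\hat w$.

Apply an orthogonal map that fixes $\hat w$ to $e$ and to all $u_i,v_i$. This preserves the law of the inputs. It leaves the label means, the kernel matrix and the predictions unchanged, and it rotates $w^+$ together with $e$. Hence the law of $z_s$ does not depend on $o$. We may therefore take $o$ uniform on the unit sphere of $\hat w^\perp$ and independent of the inputs.

Let $R$ consist of all $v_j$ and $\zeta_j$, all $\langle u_i,\hat w\rangle$ and $\langle\xi_i,\omega\rangle$, and the kernel matrix of the block. Then $R$ is independent of $o$, and $w^+$ is a function of $O=(R,y_1,\dots,y_{n_s})$.

*Step 2: the mask.* Fix $o$ and $i$, and put $U=\langle u_i,o\rangle$. We claim that
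$$\mathbf E\big(\mathbf E[U|R]\big)^2\lesssim n^2/d^3.\tag{17}$$
Let $h\in\mathbb R^r$ be the shortest vector with $h\perp\omega$ and $\langle h,\zeta_j\rangle=\langle o,v_j\rangle$ for all $j$. It exists almost surely. The entries in row $i$ of the kernel matrix are
$$\tfrac16\langle u_i-Uo,v_j\rangle+\tfrac16\langle\xi_i+Uh,\zeta_j\rangle,$$
and $\langle\xi_i,\omega\rangle=\langle\xi_i+Uh,\omega\rangle$.

Let $\Xi$ consist of $u_i-Uo$, $v_i$, $\zeta_i$ and the other inputs of the block. Then $R$ is a function of $(\Xi,\xi_i+Uh)$. Given $\Xi$, the value $|U|$ is known, the sign of $U$ is fair, and $\xi_i$ is independent of that sign. With $q_\pm=q(\cdot\mp|U|h)$, the second moment of $\mathbf E[U|\Xi,\xi_i+Uh]$ given $\Xi$ equals
$$\frac{U^2}2\int\frac{(q_+-q_-)^2}{q_++q_-}\le U^2\int\big(\sqrt{q_+}-\sqrt{q_-}\big)^2\le4U^4\int\langle h,\nabla\sqrt q\rangle^2=\pi^2rU^4|h|^2.$$
Here $U$ and $h$ are independent, and $\mathbf EU^4\le3/d^2$.

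Let $\Gamma$ be the Gram matrix of the projections of the $\zeta_j$ onto $\omega^\perp$. Then $\mathbf E|h|^2=d^{-1}\mathbf E\operatorname{tr}\Gamma^{-1}$. The number $1/(\Gamma^{-1})_{jj}$ is the squared distance from $\zeta_j$ to the span of $\omega$ and the other $\zeta$'s, which has dimension at most $n$. For dimension $n$, this squared distance has the law $\mathrm{Beta}(\frac{r-n}2,\frac n2)$, whose reciprocal has mean $\frac{r-2}{r-n-2}=2$. Thus $\mathbf E|h|^2\le2n/d$, and Jensen's inequality gives (17).

*Step 3: information.* Given all $v_j,\zeta_j$, the pairs $(u_i,\xi_i)$ are independent, and each remaining entry of $R$ involves only one pair. So, given $(R,o)$, the labels are independent, with means $m_i=\mathbf E[\chi(Y_i)|R,o]$.

Compare these with $m_i^0=\chi(\nu\sqrt d\,z\langle u_i,\hat w\rangle)$, which depends on $R$ alone. Since $\chi$ is $1$-Lipschitz and fixes $m_i$,
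$$|m_i-m_i^0|\le\mathbf E\big[|\chi(Y_i)-Y_i|\,\big|\,R,o\big]+\nu\sqrt d\,\big|\mathbf E[\langle u_i,o\rangle|R,o]\big|.$$
By (16) and (17), the mutual information satisfies
$$I(o;O)\le\frac43\sum_i\mathbf E(m_i-m_i^0)^2\lesssim n_s\Big(\frac{\nu^2n^2}{d^2}+\pi_0\Big).\tag{18}$$

*Step 4: an uninformed move.* Fix $O$ and suppose that $w^+\ne0$. Write $w^+/|w^+|=c\hat w+\sqrt{1-c^2}\,w'$ with a unit vector $w'\perp\hat w$. Then
$$z_s=cz+\sqrt{1-c^2}\sqrt{1-z^2}\,\langle w',o\rangle.$$
Let $\mathbf E'$ denote integration over a fresh uniform $o$. The convexity of $\log\cosh$ and the inequality $1-c^2\le2(1-|c|)$ give
$$\mathbf E'\cosh\lambda z_s\le\cosh(\lambda cz)\,e^{\frac{\lambda^2(1-c^2)}{2(d-1)}}\le(\cosh\lambda z)^{|c|}\big(e^{\lambda/4}\big)^{1-|c|}\le\cosh\lambda z+e^{\lambda/4}.$$
The final bound also holds when $w^+=0$.

The variational formula for relative entropy, applied to the law of $o$ given $O$, yields
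$$\mathbf E\log(\cosh\lambda z_s+b)\le I(o;O)+\mathbf E\log\mathbf E'(\cosh\lambda z_s+b).$$
Insert the last bound and (18), and remove the conditioning on the past. ■

**Proposition V.1.** *$\mathcal R_t(\mathsf R)\gtrsim(Nn^2)^{-2\beta/(2\beta+3)}$.*

*Proof:* Take $d=\lceil d_0(Nn^2)^{1/(2\beta+3)}\rceil$. Apply Lemma V.2 with $b=(t-s)e^{\lambda/4}$ and sum over $s$. Since $z_0=0$ and $\log\cosh a\ge|a|-\log2$,
$$\mathbf E|z_t|\le\frac14+\frac{\log(2t+2)}{\lambda}+\frac{CN}{\lambda}\Big(\frac{\nu^2n^2}{d^2}+\pi_0\Big).$$
We have $N\nu^2n^2/d^3\le d_0^{-2\beta-3}$. For large $d_0$, therefore, $\mathbf E|z_t|\le\frac12$ and $2N\pi_0\le\frac14$.

When the two runs agree, the right side of (15) is at least $\nu^2(1-z_t^2)/9$. Hence
$$\mathbf E\|F_t-f_\rho\|^2\ge\frac{\nu^2}9\big(1-\mathbf E|z_t|-2N\pi_0\big)\ge\frac{\nu^2}{36}.\qquad ■$$

### C. Forward and unrestricted schemes

The last bound uses Assouad's method [18], in the way it is applied to derivative-free optimization in [19].

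**Proposition V.2.** *$\mathcal R_t(\mathsf F_k)\gtrsim(N(k+n))^{-2\beta/(2\beta+2)}$. Every scheme, even one that sees all kernel values, has worst-case risk $\gtrsim N^{-2\beta/(2\beta+1)}$.*

*Proof:* Let $e$ be uniform on $\{\pm d^{-1/2}\}^d$. Consider the ideal run, whose kernel does not depend on $e$.

For a forward scheme, let $P_s$ be the orthogonal projection onto the span of the $v_{s,j}$ and of the vectors $w$ of the $k$ functions evaluated at time $s$. For an unrestricted scheme, let $P_s=I$. The rank of $P_s$ is at most $k'$, where $k'=k+n$ in the first case and $k'=d$ in the second.

Reveal the seed and, block by block, all $v$, $\xi$, $\zeta$, $P_su$ and labels. This transcript determines the observations of the scheme and its final vector $w$. Given the preceding entries, only the law of the labels depends on $e$. The labels of a block are conditionally independent, and
$$\mathbf E[Y|P_s,P_su]=\nu\sqrt d\langle P_su,e\rangle.$$

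Flip coordinate $l$ of $e$. By (16), the conditional mean of a label changes by an amount whose mean square, given $P_s$, is at most $12\nu^2(P_s)_{ll}/d+6\pi_0$. By the chain rule, the divergence between the two transcripts, averaged over $l$, is
$$O\big(N\nu^2k'/d^2+N\pi_0\big).$$
Take $d=\lceil d_0(N(k+n))^{1/(2\beta+2)}\rceil$ in the first case and $d=\lceil d_0N^{1/(2\beta+1)}\rceil$ in the second. For large $d_0$, the averaged divergence is at most $\frac12$, and $2N\pi_0\le\frac18$.

By Pinsker's and Jensen's inequalities, the averaged total variation distance is at most $\frac12$. So the expected fraction of indices $l$ with $w_le_l\le0$ is at least $\frac14$. Each such index contributes at least $\nu^2$ to $|w-\nu\sqrt d\,e|^2$. By (15), the risk of the true run, averaged over $e$, is at least $\frac{\nu^2}9(\frac14-\frac18)$. ■

**Proof of the lower bounds in Theorems II.1–II.3.** Proposition V.2 gives the lower bounds in Theorems II.2 and II.3. In Theorem II.1 we have $Nn^2\asymp N^{(1+3p)/(1+p)}$, so Propositions V.1 and V.2 together give $\mathcal R_t(\mathsf R)\gtrsim N_t^{-\theta}$. ■

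## References

[1] Y. Ying and M. Pontil, "Online gradient descent learning algorithms," *Foundations of Computational Mathematics*, vol. 8, pp. 561–596, 2008.

[2] H. W. Sun and Q. Wu, "Least square regression with indefinite kernels and coefficient regularization," *Applied and Computational Harmonic Analysis*, vol. 30, pp. 96–109, 2011.

[3] Q. Wu, "Regularization networks with indefinite kernels," *Journal of Approximation Theory*, vol. 166, pp. 1–18, 2013.

[4] Z. C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, pp. 662–701, 2019.

[5] L. Shi, "Distributed learning with indefinite kernels," *Analysis and Applications*, vol. 17, pp. 947–975, 2019.

[6] L. Ma, L. Shi, and Z. Wu, "Nyström subsampling method for coefficient-based regularized regression," *Inverse Problems*, vol. 35, 2019.

[7] W. S. Pan and H. W. Sun, "Coefficient dependent regularization regression with indefinite kernels for streaming data," 2023.

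[8] X. Q. Zheng, H. W. Sun, and Q. Wu, "Regularized least square kernel regression for streaming data," *Communications in Mathematical Sciences*, vol. 19, pp. 1533–1548, 2021.

[9] N. Cesa-Bianchi, Y. Mansour, and O. Shamir, "On the complexity of learning with kernels," *Conference on Learning Theory*, 2015.

[10] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M. F. Balcan, and L. Song, "Scalable kernel methods via doubly stochastic gradients," *Advances in Neural Information Processing Systems*, 2014.

[11] C. Lubich, "Discretized fractional calculus," *SIAM Journal on Mathematical Analysis*, vol. 17, pp. 704–719, 1986.

[12] D. Yarotsky, "Corner gradient descent," arXiv preprint, 2025.

[13] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths: Optimality and almost-sure convergence," *IEEE Transactions on Information Theory*, vol. 60, pp. 5716–5735, 2014.

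[14] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statistics and Probability Letters*, vol. 127, pp. 111–119, 2017.

[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Foundations and Trends in Machine Learning*, vol. 8, pp. 1–230, 2015.

[16] A. Rakhlin, O. Shamir, and K. Sridharan, "Making gradient descent optimal for strongly convex stochastic optimization," *International Conference on Machine Learning*, 2012.

[17] M. Li, G. L. Miller, and R. Peng, "Iterative row sampling," *IEEE Symposium on Foundations of Computer Science*, 2013.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *Conference on Learning Theory*, 2013.
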